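# The Minimax Regret of Linear Contextual Bandits under a Margin Condition Alone

Claude

*Autonomous unpublished manuscript*

We determine the minimax regret of linear contextual bandits when a margin condition is the only restriction on bounded contexts. The contexts may depend on the history, and no eigenvalue condition is imposed. The characterization holds up to logarithmic factors for every horizon $T$, dimension $d$, number of arms $K$ and margin profile. It is attained by one polynomial-time algorithm that does not know the margin. With two arms and minimum gap $\delta$, the rate for $T\ge d$ is $\min\{\sqrt{dT},(d^2T/\delta)^{1/3},d^2/\delta\}$. Thus the classical $d^2/\delta$ bound is tight even for two arms, but only after a long cube-root regime. With two arms and margin exponent $\alpha$, history dependence is free for $\alpha\le1$ and costs a power of $d$ for $\alpha>1$. The algorithm rests on a new estimator that uses later rewards to audit earlier predictions.

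Key words: linear contextual bandits, margin condition, history-dependent contexts, gap-dependent regret, adaptive algorithms.

## 1. Introduction

In many applications of contextual bandits, past decisions and outcomes affect which contexts arrive next. Patients return after a treatment, and customers respond to earlier recommendations. It may still be reasonable to assume that few decisions are close calls, which is what a *margin condition* expresses.

Mao, Tang and Wang (henceforth MTW) asked how regret depends jointly on the horizon, the dimension and the margin, and whether the best dependence is attainable without knowing the margin. They work in the two-armed model of Goldenshluger and Zeevi (2013), where the reward gap is below $h$ with probability at most $(h/\delta)^\alpha$. For $\alpha\le1$ they obtain the rate $T^{(1-\alpha)/2}d^{(1+\alpha)/2}\delta^{-\alpha}$.

Their result needs two further assumptions. An eigenvalue condition makes exploitation informative. Independent sub-Gaussian contexts avoid the factor $\sqrt d$ that confidence ellipsoids lose through the Cauchy–Schwarz inequality.

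Without these assumptions, the known guarantees do not fit together. Optimistic methods give $\widetilde{\mathcal O}(d^2/\delta)$ under a minimum gap, but the matching lower bound uses exponentially many arms (Abbasi-Yadkori et al. 2011, Oh and Lee 2026). Methods that exploit a small number of arms ignore the margin (Foster and Rakhlin 2020, Jin 2026). This paper answers both of MTW's questions under the margin condition alone.

**Table 1. Summary of results.** Logarithmic factors are omitted. Here $r=\min\{K,d\}\min\{\log K,d\}$, and $\phi(h)$ bounds the fraction of periods with gap at most $h$. APS11 is Abbasi-Yadkori et al. (2011), OL26 is Oh and Lee (2026), and J26 is Jin (2026).

| Paper | Contexts | Margin | Poly. time | Upper bound | Matching lower bound |
|---|---|---|---|---|---|
| MTW | i.i.d., eigenvalue condition | $\alpha\le1$ | Yes | $T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}$ | $K=2$ |
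| APS11, OL26 | history-dependent | minimum gap | Yes | $\min\{d\sqrt T,d^2/\delta\}$ | exponential $K$ |
| J26 | history-dependent | none | No | $r^{1/4}\sqrt{dT}$ | all $K$ |
| This paper | history-dependent | any $\phi$ | Yes | $\sup_h\min\{hT\phi(h),(rd^2T\phi(h)/h)^{1/3},d^2/h\}$ | all $K$ and $\phi$ |

### 1.1. Our contributions

**Optimal regret for every margin profile.** Theorems 1 and 2 establish the last row of Table 1. With two arms and a minimum gap, the regret grows like $T^{1/3}$ from $T\approx d/\delta^2$ until $T\approx d^4/\delta^2$, where it reaches $d^2/\delta$. To our knowledge, neither the cube-root upper bound nor a two-armed $d^2/\delta$ lower bound was known.

**A transition at $\alpha=1$.** For two arms and long horizons, the rate is
$$\big(d^{\max\{1+\alpha,\,2\alpha\}}\,T\,\delta^{-\alpha}\big)^{1/(2+\alpha)}.$$
For contexts drawn independently, the corresponding power of $d$ inside the bracket is $1+\alpha$ for every $\alpha$. The confidence-ellipsoid analysis gives $2+2\alpha$.

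**An adaptive polynomial-time algorithm.** Our algorithm needs no margin parameter, and its main computation is convex quadratic programming. The special case $\phi\equiv1$ gives Jin's worst-case rate in polynomial time, a question left open in that paper.

### 1.2. Additional Related works

The closest work is Jin (2026). Its algorithms aggregate exponentially many "repairs" of a ridge estimate, using the observation that few repairs suffice. That observation motivates our estimator, which finds its corrections from data.

Our lower bound uses Jin's device of planting an arm correlated with the posterior error, with the trace of the posterior precision as a budget. We add phases in which nothing is planted, which the learner must pay to rule out. These phases produce the cube-root and $d^2/\delta$ regimes.

Elimination by levels is due to Auer (2002) and Chu et al. (2011). Related trade-offs between queries and errors appear in Helmbold et al. (2000), Sayedi et al. (2010) and Dekel et al. (2012). Foster et al. (2021) study gap-dependent regret for general function classes. Our audit weights are a Kaczmarz iteration, similar to the decorrelating weights of Deshpande et al. (2018), and their analysis uses Rademacher–Menshov chaining.

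## 2. Problem Setup

Let $d,K,T\ge2$. In period $t$ the environment presents features $z_{t,1},\dots,z_{t,K}\in\mathbb R^d$. They may depend on the unknown parameter $\theta$, on the history, and on the environment's own randomness. The policy chooses $a_t$ and observes $Y_t=\langle z_{t,a_t},\theta\rangle+\varepsilon_t$. The noise $\varepsilon_t$ is centered and $1$-sub-Gaussian given everything that precedes it. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_a\langle z_{t,a},\theta\rangle-\langle z_{t,a_t},\theta\rangle\Big).$$
The linear response model of MTW is the case $K=2$, $z_{t,1}=(x_t,0)$, $z_{t,2}=(0,x_t)$.

We write $\|v\|_V^2=v^\top Vv$. The letters $c,C$ denote positive universal constants that may change between lines.

### 2.1. Main Assumptions

**Assumption A1 (Boundedness)** *$\|\theta\|_2\le1$, $\|z_{t,a}\|_2\le\sqrt d$ and $|\langle z_{t,a},\theta\rangle|\le1$.*

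This covers unit-norm features as well as features with coordinates of order one, which is the scale in MTW.

Let $\Delta_t$ be the difference between the two largest mean rewards in period $t$. A *margin profile* is a nondecreasing function $\phi:(0,\infty)\to[0,1]$ with $\phi(1/4)=1$.

**Assumption A2 (Margin Condition)** *Under every policy, $\sum_{t=1}^T\mathbb P[\Delta_t\le h]\le T\phi(h)$ for all $h>0$.*

The generalized margin condition is $\phi(h)=\min\{1,(h/\delta)^\alpha\}$ with $\delta\le1/4$. The case $\alpha=\infty$ means $\phi(h)=\mathbb 1\{h\ge\delta\}$.

With $r=\min\{K,d\}\min\{\log K,d\}$, define
$$\psi(h,n)=\min\Big\{hn,\ \Big(\frac{rd^2n}{h}\Big)^{1/3},\ \frac{d^2}h\Big\},\qquad \Psi=\sup_{0<h\le1/4}\psi\big(h,T\phi(h)\big).\tag{1}$$

## 3. Proposed Algorithm: Elimination with Audits

The algorithm has levels $\ell=1,\dots,\lceil\log_4T\rceil$ with accuracies $h_\ell=4^{-\ell}$. Each level owns a *predictor*. When called on a list $Z$ of features, a predictor either *queries* the reward of one of them or *answers* with an estimate of $\theta$. Level $\ell$ starts a fresh copy of $\mathrm{Predictor}(h_\ell,2^i)$ at its $2^i$-th call, for $i=0,1,\dots$.

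**Algorithm 1 (Elimination).** In each period, set $A=[K]$. For each level $\ell$ in increasing order, as long as $|A|\ge2$:

1. Call the level-$\ell$ predictor on $(z_{t,a})_{a\in A}$.
2. If it queries an arm, play that arm, pass it the reward, and end the period.
3. If it answers $\vartheta$, keep the arms with $\langle z_{t,a},\vartheta\rangle\ge\max_{b\in A}\langle z_{t,b},\vartheta\rangle-2h_\ell$.

If no level queries, play any remaining arm.

Let $\Lambda=4\log(2dT)$ and $\beta=10d\Lambda$. $\mathrm{Predictor}(h,n)$ serves at most $n$ calls and uses the parameters
$$Q=\frac{\psi(h,n)}h,\quad p=\frac Qn,\quad w^2=\frac{d^2}{\beta Q},\quad\epsilon=\frac h{8\Lambda},\quad\eta=\frac{\epsilon^2}{2(\Lambda+\log K)},\quad\kappa=\frac\eta{w^2}.\tag{2}$$

Let $r_0=\min\{K,d\}$. For each list $Z$ there is a distribution $\pi_Z$ on $Z$ such that
$$zz^\top\preceq2r_0\,\mathbb E_{u\sim\pi_Z}[uu^\top]\quad\text{for all }z\in Z.\tag{3}$$
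This is an approximate G-optimal design (Kiefer and Wolfowitz 1960), which is computable in polynomial time (Todd 2016). For $K\le d$ the uniform distribution works.

**Algorithm 2 ($\mathrm{Predictor}(h,n)$).** Start with $V=dI$, $\mathcal L(\vartheta)=d\|\vartheta\|_2^2$, $\mathcal C=\mathbb R^d$ and no audits. On a call $Z$:

1. *Wide call.* If some $x\in Z$ has $\|x\|_{V^{-1}}>w$, query $x$ and observe $y$. Add $xx^\top$ to $V$, add $(y-\langle x,\vartheta\rangle)^2$ to $\mathcal L(\vartheta)$, and end the call.
2. *Narrow call.* Otherwise, open an audit $(z,v,\widehat y)=(z,z,0)$ for each $z\in Z$.
3. With probability $1-p$, answer $\arg\min_{\mathcal C}\mathcal L$, or $0$ if $\mathcal C$ is empty.
4. With the remaining probability $p$, query $u\sim\pi_Z$ and observe $y$. For every audit opened so far, set
$$\omega=\kappa\,v^\top V^{-1}u,\qquad v\leftarrow v-\omega u,\qquad\widehat y\leftarrow\widehat y+\omega y,$$
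and intersect $\mathcal C$ with the slab $\{\vartheta:|\langle z-v,\vartheta\rangle-\widehat y|\le\epsilon\}$.

The environment can align a feature $z$ with past noise, but not with future noise. An audit therefore estimates $\langle z-v,\theta\rangle$ with no factor $\sqrt d$ in its error. The residual $v$ of a single audit may stay large. We will show, however, that many residuals cannot be large in a common direction. Many prediction errors then force the estimate to move, and its total movement is bounded.

Each answer solves a strictly convex quadratic program with at most $2KT^2$ linear constraints. The running time is thus polynomial in $d$, $K$ and $T$.

## 4. Main Result: Regret Upper Bound

**Theorem 1 (Regret Upper Bound)** *Under Assumptions A1 and A2, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C\log^7(2dT)\,\Psi.$$

The algorithm does not use $\phi$, so the bound holds for all valid profiles at once. For the generalized margin condition, $\Psi$ is explicit.

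**Corollary 1** *Let $\phi(h)=\min\{1,(h/\delta)^\alpha\}$. If $T\le\sqrt r\,d/\delta^2$, then $\Psi\asymp\min\{T,r^{1/4}\sqrt{dT}\}$. Otherwise*
$$\Psi=\begin{cases}\big((\sqrt r\,d)^{1+\alpha}\,T\,\delta^{-\alpha}\big)^{\frac1{2+\alpha}},&0\le\alpha\le1,\\[4pt]
\min\Big\{\big(rd^2T/\delta\big)^{1/3},\ (rT)^{\frac1{2+\alpha}}\big(d^2/\delta\big)^{\frac\alpha{2+\alpha}}\Big\},&1\le\alpha\le\infty.\end{cases}$$

*Proof.* Put $n=T\phi(h)$ in (1). The first term increases in $h$ and the third decreases. The second meets the first at $n=\sqrt rd/h^2$, and meets the third at $n=d^4/(rh^2)$. It is nonincreasing in $h$, except on $h\le\delta$ when $\alpha>1$.

If $\alpha\le1$ or $T\le\sqrt rd/\delta^2$, the supremum is therefore at the first meeting point, or at $1/4$ if that is smaller. In the remaining case it is at the smaller of $\delta$ and the second meeting point. □

We discuss three consequences for $K=2$.

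First, consider the horizon. For $T\le d^4/\delta^2$, every $\alpha\ge1$ gives the same rate. In this range even a minimum gap is worth no more than the classical margin condition.

Second, consider the dimension. If contexts are drawn independently of the history, the standard analysis of Chu et al. (2011) explores $\widetilde{\mathcal O}(d/h^2)$ periods at accuracy $h$. This gives the rate $\sup_h\min\{hT\phi(h),d/h\}=(d^{1+\alpha}T\delta^{-\alpha})^{1/(2+\alpha)}$, which a product of one-dimensional problems matches. Corollary 1 agrees with this rate exactly when $\alpha\le1$.

Third, consider a minimum gap. Earlier methods give $\min\{\sqrt{dT},d^2/\delta\}$. At $T=d^3/\delta^2$ this equals $d^2/\delta$, while the minimax rate is $d^{5/3}/\delta$.

### 4.1. A Technical Lemma on Queries and Wrong Answers

Call an answer $\vartheta$ of $\mathrm{Predictor}(h,n)$ *wrong* if $|\langle z,\vartheta-\theta\rangle|>h$ for some $z\in Z$.

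**Lemma 1 (Cost of a Predictor)** *Let $h\le1/4$ and let $n\le T$ be a power of two. For any adaptively chosen calls satisfying Assumption A1, the expected number of queries and wrong answers is at most $C\Lambda^5\psi(h,n)/h$.*

The proof is in Appendix A.

### 4.2. Proof of Theorem 1

*Charge* a period to the first level that queries or answers wrongly in it. If levels $1,\dots,\ell$ all answer correctly, then an optimal arm survives them and every survivor is within $4h_\ell$ of optimal. This also holds for $\ell=0$ with $h_0=1$.

A period charged to level $\ell$ therefore has regret at most $16h_\ell$. An uncharged period has regret at most $4/T$. Moreover, a period that reaches level $\ell$ without an earlier charge has two surviving arms, so $\Delta_t\le16h_\ell$.

Let $f_\ell$ be the expected number of periods charged to $\ell$. Put $S_\ell=\sum_{j\le\ell}f_j$ and $x_\ell=T\phi(16h_\ell)$, and let $N_\ell$ be the number of calls to level $\ell$. Assumption A2 gives
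$$f_\ell\le x_\ell,\qquad\mathbb E[N_\ell]\le x_\ell+S_{\ell-1}.$$
Apply Lemma 1 to each copy of the predictor, conditionally on its start. Since $\psi(h,\cdot)$ is nondecreasing and concave,
$$h_\ell f_\ell\le C\Lambda^5\sum_{i\le\log_2T}\mathbb P[N_\ell\ge2^i]\,\psi(h_\ell,2^i)\le C\Lambda^6\,\psi(h_\ell,x_\ell+S_{\ell-1}).$$

Taking $h=\min\{16h_\ell,1/4\}$ in (1) shows that $\psi(h_\ell,x_\ell)\le16\Psi$. If $S_{\ell-1}\le x_\ell$, we obtain $h_\ell f_\ell\le C\Lambda^6\Psi$. Otherwise $f_\ell\le x_\ell<S_{\ell-1}$. In both cases
$$h_\ell S_\ell\le2h_\ell S_{\ell-1}+C\Lambda^6\Psi=\tfrac12h_{\ell-1}S_{\ell-1}+C\Lambda^6\Psi.$$
Hence $h_\ell S_\ell\le C\Lambda^6\Psi$ for every $\ell$. The expected regret is at most $4+16\sum_\ell h_\ell f_\ell\le C\Lambda^7\Psi$, because $\Psi\ge1/4$. □

## 5. Main Result: Regret Lower Bound

**Theorem 2 (Regret Lower Bound)** *For all $d,K,T\ge2$, every margin profile and every policy, there is an instance with standard normal noise, satisfying Assumptions A1 and A2, on which*
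$$\mathbb E[\mathrm{Regret}(T)]\ge c\,\Psi/\log^2(2d).$$
*The instance also satisfies $\mathbb P[\Delta_t\le h\mid\text{history}]\le\phi(h)$ for all $t$ and $h$.*

For $K=2$, one arm in our instances always has feature zero. They are therefore linear response instances with $\beta^{(2)}=0$.

### 5.1. Reduction to Instances with a Minimum Gap

We fix $\theta_1=1/2$. An *idle* arm has feature $-e_1$, and the *safe* arm has feature $0$. An idle period offers the safe arm and $K-1$ idle arms. It has gap $1/2$ and its rewards carry no information.

Let $\mathfrak R_h(N)$ be the minimax regret over $N$ periods among instances with standard normal noise that satisfy Assumption A1, $\theta_1=1/2$, and $\Delta_t\ge h$ always.

**Lemma 2 (Lower Bound Reduction)** *Let $h\le1/4$ and $N=\max\{1,\lfloor T\phi(h)\rfloor\}$. The minimax regret over the instances described in Theorem 2 is at least $\frac12\min\{1,T\phi(h)\}\,\mathfrak R_h(N)$.*

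*Proof.* Independently with probability $\phi(h)$, assign each period to an $N$-period instance with gaps at least $h$, until $N$ periods have been assigned. Make all other periods idle. The conditional margin bound holds because $\phi$ is nondecreasing.

All $N$ periods are assigned with probability at least $\frac12\min\{1,T\phi(h)\}$. Conditionally on this event, any policy induces a randomized policy for the $N$-period problem, since it can simulate the idle periods. □

### 5.2. Lower Bounds under a Minimum Gap

Let $d\ge d_0$, a large constant, and put $D=\lfloor(d-1)/2\rfloor$. Choose a large constant $C_0$, then a small constant $c_0$, and then $d_0$. We use $K'$ *candidate* arms and an effective number of arms $m$:

- *Case (i), $K\le d^{10}$:* $K'=m=\min\{K-1,\lfloor D/(2C_0\log d)\rfloor\}$.
- *Case (ii), $K>d^{10}$:* $K'=\min\{K-1,\lfloor e^{c_0D}\rfloor\}$ and $m=D\log K'$.

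Put $\lambda=C_0\log(dK')$ and $k_0=\max\{\sqrt m,64\lambda\}$. These choices give
$$k_0\le D/2,\qquad m\ge cr/\log^2d,\qquad m/k_0^2\ge c/\log^2d.\tag{4}$$
In Case (i) we also have $m\lambda\le D$.

**Lemma 3 (Minimum-Gap Lower Bound)** *If $h\le1/4$, $k_0\le k\le D/2$ and $N\ge Dk^3/(mh^2)$, then $\mathfrak R_h(N)\ge cDk/h$.*

*Proof of Theorem 2.* By Lemma 2 and the identity $\psi(h,1)=h$, it suffices to show that $\mathfrak R_h(N)\ge c\psi(h,N)/\log^2(2d)$ for all $N\ge1$.

For $d<d_0$, offer the safe arm, the feature $2he_2$ and idle arms, with $\theta_2=\pm1/2$. The usual two-point argument gives $c\min\{hN,1/h\}$, which is enough.

For $d\ge d_0$, let $k^*=(mNh^2/D)^{1/3}$. If $k^*\ge k_0$, Lemma 3 with $k=\min\{k^*,D/2\}$ gives
$$\mathfrak R_h(N)\ge c\min\{(mD^2N/h)^{1/3},D^2/h\}.$$
If $k^*<k_0$, put $\bar N=Dk_0^3/(mh^2)>N$. Restarting a policy every $N$ periods shows that $\lceil\bar N/N\rceil\,\mathfrak R_h(N)\ge cDk_0/h$. Hence $\mathfrak R_h(N)\ge chNm/k_0^2$. In both cases (4) finishes the proof. □

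### 5.3. Proof of Lemma 3

Set
$$\rho^2=\frac kD,\quad Q=\frac{Dk}{1024h^2},\quad n=\Big\lfloor\frac{k^2}{32h^2}\Big\rfloor,\quad J=\Big\lceil\frac{Dk}m\Big\rceil,\quad q=\frac D{32kJ},\quad U_*=\frac m{1024h^2}.$$
Since $m\le k^2$ and $k\le D/2$,
$$Jn\le\min\{N,1024D^2Q\},\quad q\le\tfrac12,\quad U_*\le\tfrac n2,\quad JU_*\ge Q,\quad\tfrac Q2\le Jqn\le Q.\tag{5}$$

**The ideal experiment.** Let $\theta=(1/2,\vartheta)$ with $\vartheta\sim\mathcal N(0,I_{2D}/(32D))$, ignoring a spare coordinate if there is one. The experiment has up to $J$ phases, each of $n$ periods.

Before each phase, the posterior of $\vartheta$ given an augmented history $\mathcal H$ will be Gaussian, say $\mathcal N(\widehat\vartheta,P^{-1})$. Initially $\operatorname{tr}P=64D^2$. If $\operatorname{tr}P>128D^2$, the experiment *stops* and all later periods are idle.

Otherwise, the $D$ smallest eigenvalues of $P$ are at most $128D$. Let the columns of $S$ be corresponding orthonormal eigenvectors, each multiplied by the square root of its eigenvalue. Then $\xi=S^\top(\vartheta-\widehat\vartheta)$ is $\mathcal N(0,I_D)$ given $\mathcal H$.

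Draw $\iota=0$ with probability $1-q$, and otherwise draw $\iota$ uniformly from $[K']$. Draw independent $g_0,\dots,g_{K'}\sim\mathcal N(0,I_D)$, and put
$$u_\iota=\rho\xi+\sqrt{1-\rho^2}\,g_\iota,\qquad u_a=g_a\ \ (a\ne\iota),\qquad\zeta=\frac{\xi-\rho u_\iota}{\sqrt{1-\rho^2}}.$$
Given $\mathcal H$, the vectors $u_0,\dots,u_{K'},\zeta$ are independent standard normal vectors, independent of $\iota$.

Throughout the phase, offer the safe arm, idle arms if needed, and the candidates
$$z_a=\big(-4h-2\langle\widetilde z_a,\widehat\vartheta\rangle,\ \widetilde z_a\big),\qquad\widetilde z_a=\frac{4h}{\rho D}Su_a,\qquad a\in[K'].$$
Their mean rewards are
$$\mu_a=-2h+\frac{4h}D\langle u_a,u_\iota\rangle+\frac{4h\sqrt{1-\rho^2}}{\rho D}\langle u_a,\zeta\rangle.\tag{6}$$

After the phase, add $\iota,u_1,\dots,u_{K'}$, the actions and the rewards to $\mathcal H$. The vector $u_0$ is never added. The posterior remains Gaussian, and its precision increases by
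$$\mathbb 1\{\iota\ne0\}\frac{\rho^2}{1-\rho^2}SS^\top+\sum_{\text{candidate pulls }a}\widetilde z_a\widetilde z_a^\top.\tag{7}$$

**Validity.** Let $\mathcal E$ be the event that, for all $0\le a,b\le K'$,
$$|\langle u_a,u_b\rangle-D\mathbb 1\{a=b\}|\le\sqrt{D\lambda},\qquad|\langle u_a,\zeta\rangle|\le\sqrt{D\lambda}.$$
Bernstein's inequality and $\lambda\le D$ give $\mathbb P[\mathcal E^c\mid\mathcal H]\le d^{-10}$ when $C_0$ is large. Let $\mathcal G$ be the event that $\|\vartheta\|_2\le1/2$ and $\mathcal E$ holds in every phase. Since $J\le D^2$, we have $\mathbb P[\mathcal G^c]\le d^{-7}$.

On $\mathcal E$, we have $8h\sqrt{\lambda/k}\le h$. So (6) gives $\mu_\iota\in[h,3h]$ if $\iota\ne0$, and $\mu_a\in[-3h,-h]$ for $a\ne\iota$. The best arm is thus candidate $\iota$, or the safe arm if $\iota=0$, and the gap is at least $h$. Call any other pull a *miss*.

On $\mathcal E$ we also have $\|u_a\|_2^2\le2D$, so
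$$\|\widetilde z_a\|_2^2\le4096h^2D/k.\tag{8}$$
The first coordinate of $z_a$ equals $2\mu_a-2\langle\widetilde z_a,\vartheta\rangle$. If $\|\vartheta\|_2\le1/2$, it follows that
$$\|z_a\|_2\le6h+128h\sqrt{D/k}\le\sqrt d.\tag{9}$$

For each $\vartheta$ with $\|\vartheta\|_2\le1/2$, define an environment that runs the ideal experiment but turns idle for good as soon as $\mathcal E$ fails. This is a valid instance with all gaps at least $h$. It agrees with the ideal experiment on $\mathcal G$. Let $W$ count the misses during the phases of the ideal experiment. It suffices to prove $\mathbb E[W\mathbb 1_{\mathcal G}]\ge cQ$.

**Counting misses.** The following lemma is proved in Appendix B.

**Lemma 4** *Given $\mathcal H$, the expected number of misses in a phase is at least $\min\{U_*,qn\}/16$.*

We claim that $\mathbb E[W]\ge Q/64$. We may assume $\mathbb E[W]\le Q$. Let $M$ count the phases with $\iota\ne0$, and let $U$ count candidate pulls. Then $\mathbb E[M]\le qJ$. Also $U\le W+nM$, so $\mathbb E[U]\le2Q$.

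On $\mathcal G$, (7) and (8) bound the total increase of $\operatorname{tr}P$ by $256kDM+4096h^2DU/k$. Stopping therefore requires
$$\frac{4kM}D+\frac U{16Q}>1.$$
The left side has mean at most $1/4$. So all $J$ phases run with probability at least $3/4-d^{-7}\ge1/2$. Lemma 4 and (5) now give $\mathbb E[W]\ge J\min\{U_*,qn\}/32\ge Q/64$.

Finally, $\mathbb E[W\mathbb 1_{\mathcal G^c}]\le Jn\,d^{-7}\le Q/128$, which completes the proof. □

**Remark 1** Take $k=D/2$ and $h=\delta\le1/200$. Then (9) gives $\|z_a\|_2\le1$. For $d\ge d_0$ and $T\ge d^4/\delta^2$, the lower bound $cd^2/\delta$ thus holds with two arms, features in the unit ball, and no logarithmic loss.

## 6. Conclusion

We have characterized the minimax regret under a margin condition alone, and attained it adaptively in polynomial time. We did not optimize the logarithmic factors or the running time, and a version that stores fewer audits would be useful. Our results for $\alpha>1$ concern the model without an eigenvalue condition. They do not settle the corresponding question under all the assumptions of MTW.

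## Appendix A: Proof of Lemma 1

Index the calls by $s=1,\dots,n$, padding with calls $Z=(0)$ if necessary. Let $V_s,\mathcal L_s,\mathcal C_s$ be the state before call $s$, and let $\theta_s$ be the corresponding minimizer. Put $\Gamma=d\log(1+T/d)\le d\Lambda$. The trace–determinant inequality gives $\log(\det V_s/\det V_1)\le\Gamma$.

We need three lemmas. The first shows that the slabs are valid.

**Lemma 5** *With probability at least $1-2ne^{-\Lambda}$, $\theta\in\mathcal C_s$ for all $s$.*

*Proof.* Fix an audit. We have $\widehat y-\langle z-v,\theta\rangle=\sum\omega\varepsilon$, where each weight is determined before its noise. Since $\|u\|_{V^{-1}}^2\le w^2\le1/\kappa$,
$$\|v-\omega u\|_{V^{-1}}^2=\|v\|_{V^{-1}}^2-2\omega^2/\kappa+\omega^2\|u\|_{V^{-1}}^2\le\|v\|_{V^{-1}}^2-\omega^2/\kappa.$$
Increasing $V$ also decreases $\|v\|_{V^{-1}}$. Hence $\sum\omega^2\le\kappa w^2=\eta$.

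By the maximal Azuma inequality, $|\sum\omega\varepsilon|$ ever exceeds $\epsilon$ with probability at most $2e^{-\epsilon^2/(2\eta)}=2e^{-\Lambda}/K$. There are at most $Kn$ audits. □

The second lemma bounds the movement of the estimate.

**Lemma 6** *Fix $1=t_0<\dots<t_b\le n$. Outside an event of probability $e^{-\Lambda}$, $\theta\in\mathcal C_n$ implies*
$$\sum_{j<b}\|\theta_{t_{j+1}}-\theta_{t_j}\|_{V_{t_j}}^2+\|\theta-\theta_{t_b}\|_{V_{t_b}}^2\le\beta.$$

*Proof.* Let $G_j(\vartheta)=\sum\big[(y-\langle x,\vartheta\rangle)^2-\varepsilon^2\big]$, where the sum is over wide calls in $[t_j,t_{j+1})$. Put
$$\nu_j=\min_{\vartheta\in\mathbb R^d}\Big\{G_j(\vartheta)+\tfrac12\|\vartheta-\theta_{t_j}\|_{V_{t_j}}^2\Big\}.$$
For fixed $\vartheta$, sub-Gaussianity shows that $e^{-G_j(\vartheta)/2}$ has mean at most one given the past before call $t_j$. The same holds for its average over $\vartheta\sim\mathcal N(\theta_{t_j},2V_{t_j}^{-1})$. That average equals
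$$e^{-\nu_j/2}\Big(\frac{\det V_{t_j}}{\det(2V_{t_{j+1}}-V_{t_j})}\Big)^{1/2}\ge e^{-\nu_j/2}\frac{\det V_{t_j}}{\det V_{t_{j+1}}}.$$
Multiply over $j$ and apply Markov's inequality. With probability at least $1-e^{-\Lambda}$, we get $-\sum_j\nu_j\le2\Lambda+2\Gamma$.

Let $F_s=\mathcal L_s(\theta_s)-\sum\varepsilon^2$, where the sum is over wide calls before $s$. Then $F_1=0$. Optimality over a convex set gives
$$\mathcal L_s(\vartheta)\ge\mathcal L_s(\theta_s)+\|\vartheta-\theta_s\|_{V_s}^2\quad\text{for all }\vartheta\in\mathcal C_s.$$
The sets $\mathcal C_s$ decrease and contain $\theta$. Therefore
$$F_{t_{j+1}}\ge F_{t_j}+\tfrac12\|\theta_{t_{j+1}}-\theta_{t_j}\|_{V_{t_j}}^2+\nu_j,\qquad d\ge F_{t_b}+\|\theta-\theta_{t_b}\|_{V_{t_b}}^2.$$
Summing bounds the quantity in the lemma by $2d+4\Lambda+4\Gamma\le\beta$. □

For a narrow call $s$, let $z_s$ maximize $|\langle z,\theta_s-\theta\rangle|$ over its list. Let $v_{s,t}$ be the residual of the audit of $z_s$ before any update at call $t\ge s$, so that $v_{s,s}=z_s$. For wide calls put $z_s=v_{s,t}=0$. The third lemma shows that these residuals cannot align.

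**Lemma 7** *With probability at least $1-dn^2e^{-\Lambda}$, for all $t\le n$,*
$$\sum_{s\le t}v_{s,t}v_{s,t}^\top\preceq\frac{9r_0}{p\kappa}V_t.$$

*Proof.* Let $u_s$ be the vector queried in step 4 of call $s$, or zero if there is none. Put $\bar u_s=V_s^{-1/2}u_s/w$ and $\bar z_s=V_s^{-1/2}z_s/w$. Both have norm at most one. The matrix $R_s=V_{s+1}^{-1/2}V_s^{1/2}(I-\eta\bar u_s\bar u_s^\top)$ has operator norm at most one.

Starting from $A_1=B_1=0$, define
$$A_{s+1}=R_s(A_s+\bar z_s\bar z_s^\top)R_s^\top,\qquad B_{s+1}=R_s(B_s+\bar u_s\bar u_s^\top)R_s^\top.$$
The audit update gives $A_t=w^{-2}V_t^{-1/2}\big(\sum_{s<t}v_{s,t}v_{s,t}^\top\big)V_t^{-1/2}$. By induction $B_t\preceq I/\eta$, because $(1-x)^2(1+x)\le1$ on $[0,1]$.

Let $H_t=\frac p{4r_0}A_t-B_t$ and $E_s=\frac p{4r_0}\bar z_s\bar z_s^\top-\bar u_s\bar u_s^\top$. Then $H_{s+1}=R_s(H_s+E_s)R_s^\top$. Condition on everything before the randomization of call $s$, which determines $z_s$. Since $e^{-x}\le1-x/2$ on $[0,1]$, (3) gives
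$$\log\mathbb E\,e^{-\bar u_s\bar u_s^\top}\preceq-\tfrac12\mathbb E[\bar u_s\bar u_s^\top]\preceq-\frac p{4r_0}\bar z_s\bar z_s^\top.$$

Lieb's theorem implies $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ (Tropp 2012, Corollary 3.3). Hence $\mathbb E\operatorname{tr}e^{H_s+E_s}\le\operatorname{tr}e^{H_s}$.

If $\|R\|_{\mathrm{op}}\le1$, the $j$-th largest eigenvalue of $RHR^\top$ is at most the positive part of the $j$-th largest eigenvalue of $H$. So $\operatorname{tr}e^{RHR^\top}\le\operatorname{tr}e^H+d$, and consequently $\mathbb E\operatorname{tr}e^{H_t}\le dt$.

By Markov's inequality, $H_t\preceq\Lambda I$ for all $t\le n$ with the stated probability. Since $\eta\Lambda\le1$,
$$A_t+\bar z_t\bar z_t^\top\preceq\Big(\frac{4r_0}p\big(\eta^{-1}+\Lambda\big)+1\Big)I\preceq\frac{9r_0}{p\eta}I.\qquad\square$$

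*Proof of Lemma 1.* **Queries.** Step 4 makes at most $pn=Q$ queries in expectation. Every feature has $\|x\|_{V^{-1}}\le1$, so the wide calls satisfy $\sum\|x\|_{V^{-1}}^2\le2\sum\log(1+\|x\|_{V^{-1}}^2)\le2\Gamma$. Their number is therefore at most $2\Gamma/w^2\le20\Lambda^2Q$.

**Wrong answers.** Write $n=2^L$, so that $L+1\le\Lambda$. Apply Lemmas 5 and 7. Apply Lemma 6 to each set $\{1,s\}$, and for each $j\le L$ to the set consisting of $1$ and the multiples of $2^j$ up to $n$. The total failure probability is at most $1/T$, which contributes at most $1\le Q$ wrong answers in expectation. Assume from now on that no failure occurs.

If $Q=n$, then $p=1$ and the predictor never answers.

If $Q=d^2/h^2$, Lemma 6 gives $|\langle z_s,\theta_s-\theta\rangle|\le w\sqrt\beta=h$, so no answer is wrong.

If $r=d^2$, the middle term of $\psi$ is a weighted geometric mean of the other two, so one of these two cases applies. It remains to treat $Q^3=rd^2n/h^4$ with $r=r_0\log K$. (If $\log K>d$, then $K>d$ and $r=d^2$.)

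Put $s_j=2^j\lceil s/2^j\rceil$. Then $s_0=s$, $s_L=n$ and $s_{j+1}\in\{s_j,s_j+2^j\}$. Telescoping gives
$$\langle z_s,\theta_s-\theta\rangle=\underbrace{\sum_{j<L}\langle v_{s,s_j},\theta_{s_j}-\theta_{s_{j+1}}\rangle+\langle v_{s,n},\theta_n-\theta\rangle}_{=:X_s}+\sum_{j<L}\langle v_{s,s_j}-v_{s,s_{j+1}},\theta_{s_{j+1}}-\theta\rangle.$$

For $s\le t\le t'$, both $\theta_{t'}$ and $\theta$ lie in every slab imposed before call $t$. Thus $|\langle z_s-v_{s,t},\theta_{t'}-\theta\rangle|\le2\epsilon$. The last sum is then at most $4L\epsilon\le h/2$ in absolute value. So a wrong answer at call $s$ forces $|X_s|>h/2$.

Fix $j<L$ and group the calls by $t=s_j$. Lemmas 7 and 6 give
$$\sum_s\langle v_{s,s_j},\theta_{s_j}-\theta_{s_{j+1}}\rangle^2\le\frac{9r_0}{p\kappa}\sum_{t<n,\ 2^j\mid t}\|\theta_{t+2^j}-\theta_t\|_{V_t}^2\le\frac{9r_0\beta}{p\kappa}.$$
The same bound holds for $\sum_s\langle v_{s,n},\theta_n-\theta\rangle^2$. By Minkowski's inequality and (2), the number of wrong answers is at most
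$$\frac4{h^2}\sum_sX_s^2\le\frac{36\Lambda^2r_0\beta}{h^2p\kappa}=\frac{36\Lambda^2r_0d^2n}{h^2\eta Q^2}\le C\Lambda^5\frac{rd^2n}{h^4Q^2}=C\Lambda^5Q.\qquad\square$$

## Appendix B: Proofs Omitted in Section 5

*Proof of Lemma 4.* Condition on $\mathcal H$ and on the policy's randomness. Let $F$ be the event that the phase contains at most $U_*$ candidate pulls. Stop the transcript of the phase just before the reward of candidate pull number $\lfloor U_*\rfloor+1$, if there is one. The stopped transcript determines $F$.

Below we condition on further variables that are independent of $\iota$. Let $\mathbb P_a$ be the resulting law of the stopped transcript given $\iota=a$, and let $\bar{\mathbb P}$ be the average of $\mathbb P_1,\dots,\mathbb P_{K'}$. We show that, with probability at least $1/2$ over these variables,
$$\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le1/4.\tag{10}$$

This implies the lemma. If $\mathbb P_0[F]\le1/2$, the expected number of misses is at least $(1-q)U_*/2$. Otherwise $\bar{\mathbb P}[F]\ge1/4$, and since $U_*\le n/2$ the expected number is at least $qn/8$.

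*Case (i).* Condition on $u_0,\dots,u_m,\zeta$ and assume $\mathcal E$. By (6), the mean of candidate $b$ differs between $\iota=a$ and $\iota=0$ by $4h\langle u_b,u_a-u_0\rangle/D$. For every $b$,
$$\sum_{a=1}^m\langle u_b,u_a-u_0\rangle^2\le(D+2\sqrt{D\lambda})^2+4mD\lambda\le13D^2.$$
The chain rule gives $\frac1m\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le104h^2U_*/m<1/8$. Pinsker's inequality yields (10).

*Case (ii).* Condition on $u_1,\dots,u_{K'},\zeta$, and let $\gamma=\mathcal N(0,I_D)$. The sets $\{f>0\}$, with $f$ a polynomial of degree at most two, have VC dimension at most $d^2$. The expected uniform deviation of an empirical measure of $K'$ points over this class is therefore at most $Cd/\sqrt{K'}$ (Vershynin 2018, Theorem 8.3.23).

Since $K'\ge d^{10}$, the following two statements hold together with probability at least $1/2$:

- $\|u_a\|_2^2\le2D$ for all $a\in[K']$;
- the empirical measure of $u_1,\dots,u_{K'}$ is within $(K')^{-1/4}$ of $\gamma$ on every set in the class.

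Under $\mathbb P_0$, let $g$ be the posterior density of $u_0$ with respect to $\gamma$, given the stopped transcript. By (6), $\log g$ is a polynomial of degree at most two, and
$$\frac{d\bar{\mathbb P}}{d\mathbb P_0}=\frac1{K'}\sum_{a=1}^{K'}g(u_a).$$
Each candidate reward gives at most $\frac12(4h/D)^2\cdot2D$ nats of information about $u_0$. Thus
$$\mathbb E_0\int g\log g\,d\gamma\le16h^2U_*/D=(\log K')/64.$$

Put $\tau=(K')^{1/8}$. Integrating over the level sets of $g$ gives
$$\frac1{K'}\sum_ag(u_a)\ge\int_0^\tau\big(\gamma(g>y)-(K')^{-1/4}\big)\,dy\ge1-\int_{g>\tau}g\,d\gamma-\frac1\tau.$$
Since $y\log y\ge-1$, we have $\int_{g>\tau}g\,d\gamma\le(1+\int g\log g\,d\gamma)/\log\tau$. Hence, for $d\ge d_0$,
$$\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})=\mathbb E_0\Big(1-\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)_+\le\frac18+\frac8{\log K'}+\frac1\tau\le\frac14.\qquad\square$$

## References

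Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS* **24**.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* **3** 397–422.

Chu, W., L. Li, L. Reyzin, R. Schapire. 2011. Contextual bandits with linear payoff functions. *AISTATS*.

Dekel, O., C. Gentile, K. Sridharan. 2012. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research* **13** 2655–2697.

Deshpande, Y., L. Mackey, V. Syrgkanis, M. Taddy. 2018. Accurate inference for adaptive linear models. *ICML*.

Foster, D., A. Rakhlin. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster, D., A. Rakhlin, D. Simchi-Levi, Y. Xu. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

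Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1) 230–261.

Helmbold, D., N. Littlestone, P. Long. 2000. Apple tasting. *Information and Computation* **161**(2) 85–139.

Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Kiefer, J., J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* **12** 363–366.

Mao, X., Z. Tang, Y. Wang. On the optimal regret of linear contextual bandit under generalized margin condition. Manuscript.

Oh, M., H. Lee. 2026. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Sayedi, A., M. Zadimoghaddam, A. Blum. 2010. Trading off mistakes and don't-know predictions. *NeurIPS* **23**.

Todd, M. J. 2016. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

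Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
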